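# Nearly Root-$n$ Accurate Bootstrap Inference for Dynamic Panel Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the threshold of a short dynamic panel has a confidence set with coverage error $O(n^{-1/2})$, up to a logarithmic factor, uniformly over kinks, jumps, vanishing threshold effects and unidentified thresholds. The set inverts the conditional quasi-likelihood ratio test of Andrews and Mikusheva, with a tie-breaking modification. We assume i.i.d. individuals, exponential-type tails, bounded coefficients, a nonsingular variance of the moments, and instruments that identify the coefficients when the threshold is known. Under these conditions the bound holds in every moment model that has bounded variation in the tested parameters and is linear in the others. In that class the exponent $1/2$ is sharp for this test. By contrast, at an identified kink satisfying smoothness and rank conditions, the asymptotic critical value undercovers and the grid bootstrap of Gong and Seo overcovers, both by exact order $n^{-1/4}$. The main tool is a coupling that makes a normalized sum Gaussian and independent of an uncorrelated sum of arbitrary dimension.

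KEYWORDS: Dynamic Panel Threshold; Kink; Grid Bootstrap; Conditional Inference; Coverage Error; Uniformity.

JEL: C12, C23, C24

## 1 Introduction

Panel threshold regressions let the dynamics of an outcome change when an observed variable crosses an unknown level. Hansen (1999a) treated static panels. Seo and Shin (2016) allowed lagged outcomes and endogenous regressors by adapting the generalized method of moments (GMM) estimator of Arellano and Bond (1991). Researchers seldom know whether the regression has a jump or only a kink at the threshold, and the distinction changes the asymptotic theory (Hidalgo, Lee and Seo, 2019).

Gong and Seo (2022) showed that a kink makes the GMM Jacobian singular and the usual bootstrap inconsistent. They proposed a grid bootstrap of the distance statistic that is consistent at both kinks and jumps. They also gave a uniform validity theorem for a simplified specification, under a rank condition and a threshold effect bounded away from zero. These results are of first order. In their simulations at a kink, nominal 95% sets cover about 99% of the time at every sample size.

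In autoregressions the grid bootstrap is both uniformly valid and second-order accurate (Hansen, 1999b; Mikusheva, 2007, 2015). We ask whether any procedure has both properties in threshold models. The refinement theory for GMM (Hall and Horowitz, 1996; Andrews, 2002) does not say, because it needs smooth moments and a Jacobian of full rank. Our answer has two parts.

First, the grid bootstrap gives no refinement at a kink. Under identification, smoothness and rank conditions, its coverage exceeds the nominal level by an explicit multiple of $n^{-1/4}$. The asymptotic critical value errs by the same order in the other direction (Theorem 4).

Second, and this is the main result, a conditional version of the grid bootstrap has coverage error at most $Cn^{-1/2}(\log n)^C$ (Theorem 3). We need exponential-type tails, bounded coefficients, a nonsingular variance of the moments, and instruments relevant for the coefficients at the true threshold. Nothing is assumed about continuity, the size of the threshold effect, the Jacobian in the threshold direction, the existence of densities, or identification of the threshold. At regular kinks and jumps the procedure agrees with the grid bootstrap to first order, so it loses no power against contiguous alternatives (Proposition 1).

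The conditional test is due to Andrews and Mikusheva (2016), who built on Moreira (2003) and Kleibergen (2005). They proved that its size is asymptotically correct, uniformly and without identification. Our contribution is the rate, and we know of no earlier rate for this test with a functional nuisance parameter. The rate also holds with several thresholds and in smooth nonlinear models. The statistic of Stock and Wright (2000) is easier to analyze, since it evaluates the moments at one point, but it is inefficient under overidentification. The higher-order results of Kaplan and Sun (2017) and Franguridi, Gafarov and Wüthrich (2020) concern regularly identified quantile models.

The difficulty is that both the statistic and its critical value depend on the whole path of a discontinuous moment process. One could replace that path by a Gaussian process. For scalar data this costs only $n^{-1/2}\log n$ (Komlós, Major and Tusnády, 1975). But multivariate couplings such as that of Rio (1994) slow down with the dimension, and each individual in a panel carries many threshold variables. We leave the path non-Gaussian and prove only that it is nearly independent of the moment at the null (Theorems 1 and 2).

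The proof borrows several ideas. Chatterjee (2012) constructed a Stein coefficient for a sum of random signs by adding one uniform variable. We do this for arbitrary bounded vectors by adding one Gaussian vector. The lattice sums involved resemble those in Liu, Sah and Sawhney (2022). The passage from a Stein kernel to a transport bound adapts Ledoux, Nourdin and Peccati (2015); see also Bonis (2020). The dyadic factorization of indicators is familiar from discrepancy theory (Matoušek, Nikolov and Talwar, 2020).

Section 2 sets out the model. Section 3 states the coupling results, and Section 4 applies them to the bootstrap. Section 5 concludes. All proofs are in the Appendix.

## 2 Dynamic Panel Threshold Model

For $1\le i\le n$ and $1\le t\le T$, let

$$
y_{it}=x_{it}'\beta+(1,x_{it}')\delta\,1\{q_{it}>\gamma\}+\eta_i+\epsilon_{it}. \tag{1}
$$

The vector $x_{it}=(\xi_{it}',q_{it})'\in\mathbb R^p$ may contain lagged outcomes and endogenous variables, and $\eta_i$ is a fixed effect. Write $\alpha=(\beta',\delta')'\in A$ and $\theta=(\alpha,\gamma)\in\Theta=A\times\Gamma$, with $\Gamma$ bounded. Split $\delta=(\delta_1,\delta_2',\delta_3)'$ conformably with $(1,\xi_{it}',q_{it})$. The model is *continuous*, or has a kink, if $\delta_2=0$, $\delta_1+\delta_3\gamma=0$ and $\delta_3\ne0$.

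Let the instruments satisfy $E[z_{it}\Delta\epsilon_{it}]=0$. The moment function $g_i(\theta)\in\mathbb R^k$ stacks over $t$ the vectors

$$
z_{it}\big[\Delta y_{it}-\Delta x_{it}'\beta-(1,x_{it}')\delta1\{q_{it}>\gamma\}+(1,x_{it-1}')\delta1\{q_{it-1}>\gamma\}\big].
$$

It has the form

$$
g_i(\theta)=m_i(\gamma)+M_i(\gamma)\alpha. \tag{2}
$$

Let $\bar g_n(\theta)$ and $\bar M_n(\gamma)$ be sample means, with expectations $g_0(\theta)$ and $M_0(\gamma)$. Put $\Sigma(\theta_1,\theta_2)=\operatorname{Cov}(g_i(\theta_1),g_i(\theta_2))$ and $\Omega(\theta)=\Sigma(\theta,\theta)$. Their sample versions are $\hat\Sigma$ and $\hat\Omega$. At the true value $\theta_0=(\alpha_0,\gamma_0)$ we write $M_0=M_0(\gamma_0)$ and $\Omega=\Omega(\theta_0)$.

The first-step estimator $\hat\theta_{(1)}$ minimizes $\|\bar g_n(\theta)\|$. The second-step estimator $\hat\theta$ minimizes $\hat Q_n(\theta)=\bar g_n(\theta)'W_n\bar g_n(\theta)$, where $W_n=\hat\Omega(\hat\theta_{(1)})^{-1}$. With $\hat\alpha(\gamma)$ the minimizer for fixed $\gamma$, the distance statistic is

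$$
\mathcal D_n(\gamma)=n\{\hat Q_n(\hat\alpha(\gamma),\gamma)-\hat Q_n(\hat\theta)\}.
$$

## 3 Asymptotic theory

Observations are i.i.d. across $i$. Until Section 4.2 we allow any moment function of the form (2), with $A\subset\mathbb R^d$, $0\le d<k$, and $\Gamma\subset\mathbb R^\ell$. Fix a constant $K\ge1$.

**Assumption G.** $g_0(\theta_0)=0$. The set $A$ lies in the ball of radius $K$ about zero and contains the ball of radius $1/K$ about $\alpha_0$. The smallest singular value of $M_0$ is at least $1/K$. The smallest eigenvalue of $\Omega(\theta)$ is at least $1/K$ for every $\theta\in\Theta$.

**Assumption V.** Each entry $f_i(\gamma)$ of $[m_i(\gamma),M_i(\gamma)]$ can be written as

$$
f_i(\gamma)=\mu_{f,i}\{q\in\mathbb R^\ell:q\le\gamma\},
$$

where the inequality is coordinatewise. The signed measure $\mu_{f,i}$ depends measurably on observation $i$ and has total variation at most $U_i$, where $E\exp(U_i^{1/K})\le K$.

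Assumption G does not require $\theta_0$ to be the only zero of $g_0$, and it allows $\delta_0=0$. Its condition on $\Omega(\theta)$ is also imposed by Andrews and Mikusheva (2016). If $d=0$, the conditions on $A$ and $M_0$ are void.

Assumption V is a bounded variation condition. In model (1), $\mu_{f,i}$ has atoms at $q_{it}$, at $q_{it-1}$ and at one point below $\Gamma$. So V holds for some $K$ whenever $y_{it}$, $x_{it}$ and $z_{it}$ have exponential-type tails. It also covers functions on a bounded rectangle whose mixed derivatives, of order at most one in each coordinate, are continuous and bounded by a variable with such tails. The representation is preserved by sums and products.

### 3.1 Decoupling of sums

Uncorrelated Gaussian vectors are independent. Theorem 1 says that this nearly holds for uncorrelated sums, whatever the dimension of the second sum.

**Theorem 1.** *Let $n\ge3$, and let $v_i=(v_{1i},v_{2i})\in\mathbb R^k\times\mathbb R^J$ be i.i.d. with*

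$$
Ev_i=0,\qquad \|v_i\|\le B,\qquad Ev_{1i}v_{1i}'=I_k,\qquad Ev_{1i}v_{2i}'=0 .
$$

*Put $(S_1,S_2)=n^{-1/2}\sum_iv_i$. For every $\nu\ge2$, an extension of the probability space carries independent vectors $Z\sim N(0,I_k)$ and $S_2^\circ\overset d=S_2$ such that, for every unit vector $b\in\mathbb R^{k+J}$,*

$$
\big\|\,b'(S_1-Z,\;S_2-S_2^\circ)\,\big\|_{L^\nu}\le \frac{C_kB^2(\nu+\log n)}{\sqrt n}.
$$

*The constant $C_k$ depends only on $k$.*

The covariance of $v_{2i}$ may be singular, and the summands may be discrete.

### 3.2 Decoupling of the sample moments

After discretization, Assumption V makes the moment process a linear image of a long vector whose norm is bounded by a power of $\log n$. Theorem 1 then gives the following decomposition.

**Theorem 2.** *Let Assumptions G and V hold and $n\ge3$. An extension of the probability space carries $Z\sim N(0,I_k)$ and a random function $h^\circ$, independent of $Z$, such that with probability at least $1-Cn^{-2}$,*

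$$
\big\|\sqrt n\,\bar g_n(\theta_0)-\Omega^{1/2}Z\big\|
+\sup_{\theta\in\Theta}\big\|\sqrt n\,\bar g_n(\theta)-h^\circ(\theta)-\Sigma(\theta,\theta_0)\Omega^{-1/2}Z\big\|
\le \frac{C(\log n)^C}{\sqrt n}.
$$

*The constant $C$ depends only on $K$, $k$ and $\ell$.*

## 4 Bootstrap

Theorem 2 suggests redrawing the moment at the null while keeping the rest of the process fixed. Let $\lambda_n=(\log n)^{-2}$. For $\rho\in\mathbb R^k$, a vector function $h$ and a matrix function $R$, define

$$
\mathcal T(\rho;h,R)=\max\Big\{\|\rho\|^2-\inf_{\theta\in\Theta}\|h(\theta)+R(\theta)\rho\|^2,\ \lambda_n\|\rho\|^2\Big\}. \tag{3}
$$

**Algorithm 1** (conditional grid bootstrap at a candidate $\gamma$).

1. Holding $\gamma$ fixed in both steps, compute the two-step linear GMM estimator $\tilde\alpha$. Put $\tilde\theta=(\tilde\alpha,\gamma)$.
2. For $\theta\in\Theta$, compute
$$
\hat r(\theta)=\sqrt n\,\hat\Omega(\theta)^{-1/2}\bar g_n(\theta),\qquad
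\hat R(\theta)=\hat\Omega(\theta)^{-1/2}\hat\Sigma(\theta,\tilde\theta)\hat\Omega(\tilde\theta)^{-1/2},
$$
and $\hat h(\theta)=\hat r(\theta)-\hat R(\theta)\hat r(\tilde\theta)$.
3. Compute the statistic $\mathcal R_n(\gamma)=\mathcal T(\hat r(\tilde\theta);\hat h,\hat R)$.
4. Let $\hat\Pi$ project onto the orthogonal complement of the columns of $\hat\Omega(\tilde\theta)^{-1/2}\bar M_n(\gamma)$. Draw $Z^*\sim N(0,I_k)$. Let $\hat c_\tau(\gamma)$ be the $1-\tau$ quantile of $\mathcal T(\hat\Pi Z^*;\hat h,\hat R)$ given the data.

In step 3, the first term of (3) equals $\|\hat r(\tilde\theta)\|^2-\inf_\theta\|\hat r(\theta)\|^2$. This is the distance statistic with continuously updated weights, which Andrews and Mikusheva (2016) call the quasi-likelihood ratio. The second term is our only modification. It breaks ties in degenerate designs where the first term is almost always near zero. All bootstrap quantiles below are exact conditional quantiles.

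### 4.1 Uniform accuracy for threshold location

The confidence set is $CI^{cond}_{n,1-\tau}=\{\gamma\in\Gamma:\mathcal R_n(\gamma)\le\hat c_\tau(\gamma)\}$.

**Theorem 3.** *There is a constant $C$, depending only on $K$, $k$ and $\ell$, such that whenever Assumptions G and V hold and $n\ge3$,*

$$
\sup_{0<\tau\le1/2}\Big|P\big(\gamma_0\in CI^{cond}_{n,1-\tau}\big)-(1-\tau)\Big|\le\frac{C(\log n)^C}{\sqrt n}.
$$

The bound is two-sided and holds at every sample size. It therefore applies along any sequence of designs satisfying G and V with the same $K$, including sequences that approach a kink or lose identification at any speed.

Coefficients may be moved from $\alpha$ into $\gamma$, because Assumption V is preserved by products. This gives joint sets for the threshold and any chosen coefficients with the same accuracy. Only the remaining coefficients then need relevant instruments. Projections of a joint set are valid for single coefficients, although they may be conservative.

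The exponent $1/2$ cannot be improved under these assumptions. Take $k=\ell=1$, $d=0$, $\Gamma=[-1,1]$ and $g_i(\gamma)=\omega_i-\gamma$, where $\omega_i$ is a fair random sign. For $\tau\in[0.01,0.5]$ and large $n$, the critical value is the $\chi^2_1$ quantile. The statistic $n\bar\omega^2/(1-\bar\omega^2)$ has atoms of order $n^{-1/2}$, so coverage has jumps of that order as $\tau$ varies.

### 4.2 Comparison with the grid bootstrap

We return to model (1). To test $\gamma$, Gong and Seo (2022) set $\theta_0^*=(\hat\alpha(\gamma),\gamma)$ and resample individuals $i^*$. Their bootstrap moment is

$$
\bar g_n^*(\theta)=\frac1n\sum_{i=1}^n\big\{g_{i^*}(\theta)-g_{i^*}(\theta_0^*)+g_{i^*}(\hat\theta)\big\}-\bar g_n(\hat\theta). \tag{4}
$$

Both GMM steps are repeated with (4), which gives a weight matrix $W_n^*$ and a statistic $\mathcal D_n^*(\gamma)$. The set $CI^{grid}_{n,1-\tau}$ retains $\gamma$ when $\mathcal D_n(\gamma)$ is at most the $1-\tau$ quantile of $\mathcal D_n^*(\gamma)$. We compare the two procedures at a fixed, identified design.

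**Assumption D.** $A$ is compact, $\Gamma$ is a compact interval with $\gamma_0$ in its interior, and $\theta_0$ is the only zero of $g_0$. Each $q_{it}$ has a bounded density, and $\|z_{it}\|\le U_i$. The map $M_0(\gamma)$ has a Lipschitz second derivative near $\gamma_0$.

Let $\dot M$ be the derivative of $M_0(\gamma)$ at $\gamma_0$, and put $G=\dot M\alpha_0$. Let $G_1(\gamma)$ be the derivative of the column of $M_0(\gamma)$ that multiplies $\delta_1$. In a continuous model, $\partial g_0(\alpha_0,\gamma)/\partial\gamma=\delta_{30}(\gamma-\gamma_0)G_1(\gamma)$. Hence

$$
g_0(\alpha_0,\gamma_0+u)=Hu^2+H_3u^3+O(u^4),\qquad
H=\tfrac12\delta_{30}G_1(\gamma_0),\quad H_3=\tfrac13\delta_{30}\frac{dG_1}{d\gamma}(\gamma_0). \tag{5}
$$

The next two rank conditions are those of Gong and Seo.

**Assumption LK.** The model is continuous and $[M_0,H]$ has full column rank.

**Assumption LJ.** The model is discontinuous and $[M_0,G]$ has full column rank.

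**Proposition 1.** *Let Assumptions G, V, D and either LK or LJ hold, and let $0<\tau<1/2$. The probability that exactly one of $CI^{cond}_{n,1-\tau}$ and $CI^{grid}_{n,1-\tau}$ contains $\gamma_0$ tends to zero. The same is true under every contiguous sequence of alternatives.*

The procedures differ at second order. To state the constants, premultiply $M_0$, $\dot M$, $H$ and $H_3$ by $\Omega^{-1/2}$. Let $\Pi$ and $\Pi_2$ project onto the orthogonal complements of $M_0$ and $[M_0,H]$. Put

$$
M_0^+=(M_0'M_0)^{-1}M_0',\qquad \varsigma=\|\Pi H\|,\qquad \bar H=H_3-\dot MM_0^+H,\qquad z_\tau=\Phi^{-1}(1-\tau).
$$

With $\phi$ the standard normal density and $Z\sim N(0,I_k)$, define

$$
\kappa(s)=\phi(z_\tau)\sqrt{\frac{2}{\pi z_\tau\varsigma}}\;E\Big\|\Pi_2\Big(s\,\dot MM_0^+Z+\frac{z_\tau}{\varsigma}\bar H\Big)\Big\|.
$$

**Theorem 4.** *Let Assumptions G, V, D and LK hold, and let $0<\tau<1/2$. Then*

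$$
\begin{aligned}
P\big(\mathcal D_n(\gamma_0)\le z_\tau^2\big)&=1-\tau-\kappa(1)\,n^{-1/4}+o(n^{-1/4}),\\
P\big(\gamma_0\in CI^{grid}_{n,1-\tau}\big)&=1-\tau+\{\kappa(\sqrt2)-\kappa(1)\}\,n^{-1/4}+o(n^{-1/4}).
\end{aligned}
$$

*If some column of $\dot M$ lies outside the span of $[M_0,H]$, then $\kappa(\sqrt2)>\kappa(1)>0$.*

Here $z_\tau^2$ is the asymptotic critical value at a kink. When $p\ge2$, the last condition follows from the primitive rank condition discussed by Gong and Seo. That condition asks that $M_0$ and the columns of $\dot M$ belonging to $\delta_1$ and $\delta_2$ be linearly independent.

The factor $\sqrt2$ has a simple source. At a kink, thresholds on the two sides of $\gamma_0$ fit equally well to first order. Estimation error in the coefficients breaks this tie, and the minimization profits by choosing the better side. The grid bootstrap starts from estimated coefficients and estimates them again, which doubles the variance of that error. Algorithm 1 avoids the doubling through $\hat\Pi$. The sign of the second expansion agrees with the overcoverage that Gong and Seo report.

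## 5 Conclusion

Under the tail, variance and relevance conditions in Assumptions G and V, conditioning gives threshold confidence sets with nearly root-$n$ coverage error, whether or not the threshold is identified. At kinks satisfying the conditions of Theorem 4, this improves on the $n^{-1/4}$ error of both the grid bootstrap and the asymptotic critical value.

Our results are theoretical, and we have not optimized the constants or the logarithmic power. Continuous updating also makes Algorithm 1 more expensive than linear GMM on a grid. Thresholds defined by an unknown linear index fall outside Assumption V and remain open.

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Andrews, D. W. K. (2002). Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. *Econometrica* 70.

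Andrews, I. and Mikusheva, A. (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84.

Arellano, M. and Bond, S. (1991). Some tests of specification for panel data. *Review of Economic Studies* 58.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields* 178.

Chatterjee, S. (2012). A new approach to strong embeddings. *Probability Theory and Related Fields* 152.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.

Gong, W. and Seo, M. H. (2022). Bootstraps for dynamic panel threshold models. arXiv:2211.04027.

Hall, P. and Horowitz, J. L. (1996). Bootstrap critical values for tests based on generalized-method-of-moments estimators. *Econometrica* 64.

Hansen, B. E. (1999a). Threshold effects in non-dynamic panels. *Journal of Econometrics* 93.

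Hansen, B. E. (1999b). The grid bootstrap and the autoregressive model. *Review of Economics and Statistics* 81.

Hidalgo, J., Lee, J. and Seo, M. H. (2019). Robust inference for threshold regression models. *Journal of Econometrics* 210.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* 33.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* 25.

Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. *Innovations in Theoretical Computer Science*.

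Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica* 75.

Mikusheva, A. (2015). Second order expansion of the $t$-statistic in AR(1) models. *Econometric Theory* 31.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Probability Theory and Related Fields* 98.

Seo, M. H. and Shin, Y. (2016). Dynamic panels with threshold effect and endogeneity. *Journal of Econometrics* 195.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. *Econometrica* 68.

# Appendices

**Additional Notations.** Norms are Euclidean for vectors and Frobenius for matrices. We write $\mathbb G_nf=n^{-1/2}\sum_i(f_i-Ef_i)$, and $\mathbb G_n^*$ for its nonparametric bootstrap analogue.

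The notation $X_n=\tilde O(a_n)$ means $P(\|X_n\|>Ca_n\log^Cn)\le Cn^{-2}$ for some $C$. In a uniform statement, one exceptional event serves all parameter values. In the proofs of Theorems 2 and 3, constants depend only on $K$, $k$ and $\ell$, and small $n$ is absorbed into them.

For bootstrap quantities, $P$ is the joint law. By Markov's inequality, outside a set of samples of probability $O(1/n)$, a $\tilde O$ bound then fails with bootstrap probability at most $1/n$.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Let $\sigma=2B\sqrt{\log n}$, and let $W\sim N(0,I_{k+J})$ be independent of the sample. Put $P_1=[I_k,0]$, so that $P_1=Ev_{1i}v_i'$. Note that $B\ge1$. Below, $f$ is a smooth real function with bounded derivatives.

**A Stein identity for one summand.** Fix $x\ne y$ of norm at most $B$, and put $s=\sigma/\|y-x\|\ge\sqrt{\log n}$. Decompose $\sigma W=Y(y-x)+W^\perp$, where $Y\sim N(0,s^2)$ is independent of $W^\perp$.

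Apply Lemma A.1 to $t\mapsto f(x+t(y-x)+W^\perp)$. It gives weights $w_j=w_j(x,y,W)$, not depending on $f$, such that

$$
E[f(y+\sigma W)-f(x+\sigma W)]=(y-x)'E\big[w_0\nabla f(x+\sigma W)+w_1\nabla f(y+\sigma W)\big]. \tag{A.1}
$$

They satisfy $|w_0|\le2$, $0\le w_1\le1$ and $|w_0+w_1-1|\le1/n$. If $x=y$, set $w_0=1$ and $w_1=0$.

Let $v$ and $\bar v$ be independent copies of $v_i$. Since $Ev=0$,

$$
E[P_1v\,f(v+\sigma W)]=\tfrac12E\big[P_1(\bar v-v)\{f(\bar v+\sigma W)-f(v+\sigma W)\}\big].
$$

Insert (A.1), and exchange $v$ and $\bar v$ in the term containing $w_1$. The result is

$$
E[P_1v\,f(v+\sigma W)]=E[\Upsilon(v,W)\nabla f(v+\sigma W)], \tag{A.2}
$$

where

$$
\Upsilon(v,W)=\tfrac12E\big[P_1(\bar v-v)(\bar v-v)'\{w_0(v,\bar v,W)+w_1(\bar v,v,W)\}\,\big|\,v,W\big].
$$

We have $\|\Upsilon\|\le6B^2$. Exchanging $v$ and $\bar v$ once more gives

$$
E[\Upsilon(v,W)\mid W]=\tfrac12E\big[P_1(\bar v-v)(\bar v-v)'(w_0+w_1)(v,\bar v,W)\,\big|\,W\big].
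$$

Therefore, for every value of $W$,

$$
\big\|E[\Upsilon(v,W)\mid W]-P_1\big\|\le2B^2/n. \tag{A.3}
$$

This is what allows all summands to share one noise vector.

**A Stein identity for the sum.** Let $X=(X_1,X_2)=n^{-1/2}(\sum_iv_i+\sigma W)$. Apply (A.2) to each $v_i$, conditionally on the other summands. Apply Gaussian integration by parts to $W$. This yields

$$
E[X_1f(X)]=E[(P_1+Q)\nabla f(X)],\qquad
Q=\frac1n\sum_i\{\Upsilon(v_i,W)-P_1\}+\frac{\sigma^2}{n}P_1. \tag{A.4}
$$

Given $W$, the matrices $\Upsilon(v_i,W)$ are i.i.d. The norm of their centered average has mean at most $6B^2/\sqrt n$. Changing one $v_i$ changes that norm by at most $12B^2/n$. The bounded differences inequality and (A.3) thus give

$$
\big\|\,\|Q\|\,\big\|_{L^\nu}\le C_kB^2\sqrt{\nu/n}. \tag{A.5}
$$

**Transport.** Let $Z\sim N(0,I_k)$ be independent of everything so far. For $0\le t\le\pi/2$, put

$$
X^t=(X_1\cos t+Z\sin t,\;X_2),\qquad \Lambda_t=\operatorname{diag}(I_k\cos t,\;I_J).
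$$

For smooth $f$ with compact support,

$$
\frac d{dt}Ef(X^t)=\sum_{j\le k}E\big[(Z_j\cos t-X_{1j}\sin t)\,\partial_jf(X^t)\big].
$$

Integration by parts gives $E[Z_j\partial_jf(X^t)]=\sin t\,E\partial_j^2f(X^t)$. Let $Q_j$ be the $j$th row of $Q$. Applying (A.4) conditionally on $Z$ gives

$$
E[X_{1j}\partial_jf(X^t)]=\cos t\,E\partial_j^2f(X^t)+E[Q_j\Lambda_t\nabla\partial_jf(X^t)].
$$

The terms in $E\partial_j^2f$ cancel. A further integration by parts in $Z$ yields

$$
\frac d{dt}Ef(X^t)=-\sin t\sum_{j\le k}E[Q_j\Lambda_t\nabla\partial_jf(X^t)]=-E[Z'Q\Lambda_t\nabla f(X^t)].
$$

So the laws of $X^t$ solve the continuity equation with velocity field $-E[\Lambda_tQ'Z\mid X^t]$. By Jensen's inequality and (A.5), its $L^\nu$ norm is at most $C_kB^2\nu/\sqrt n$.

We now use Theorem 8.3.1 of Ambrosio, Gigli and Savaré (2008). If a weakly continuous curve of laws with finite $\nu$th moments solves the continuity equation, then the $\nu$-Wasserstein distance between its endpoints is at most the time integral of the $L^\nu$ norm of its velocity.

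The endpoint $X^{\pi/2}$ has the law of $X^\circ=(Z,\,S_2^\circ+\sigma W_2^\circ/\sqrt n)$. Here $Z$, $S_2^\circ\overset d=S_2$ and $W_2^\circ\sim N(0,I_J)$ are mutually independent. By gluing conditional distributions, we can construct a new triple $(Z,S_2^\circ,W_2^\circ)$ with this law such that

$$
\big\|\,\|X-X^\circ\|\,\big\|_{L^\nu}\le C_kB^2\nu/\sqrt n .
$$

Finally,

$$
(S_1-Z,\;S_2-S_2^\circ)=X-X^\circ-\frac{\sigma}{\sqrt n}\{W-(0,W_2^\circ)\}.
$$

In any unit direction the last term has $L^\nu$ norm at most $2\sigma\sqrt{\nu/n}\le2B(\nu+\log n)/\sqrt n$. ∎

### A.2 Proof of Theorem 2

**Truncation.** Let $\bar U=(4\log n)^K$, so that $P(U_i>\bar U)\le Kn^{-4}$. With probability $1-O(n^{-3})$, the sample coincides with a sample from the law conditioned on $U_i\le\bar U$. By the Cauchy–Schwarz inequality, this conditioning changes all means and covariances of the moments by $O(n^{-2})$, uniformly. Such changes are negligible here and in Appendix B. We therefore suppose that $U_i\le\bar U$.

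**Discretization.** Let $|\mu_i|$ be the sum over entries $f$ of the total variation measures of $\mu_{f,i}$. For each coordinate $j$, use the quantiles of the $j$th marginal of $E|\mu_i|$ to partition $\mathbb R$ into at most $2n+1$ intervals. Each interval is either a single point or has marginal mass at most $C/n$.

Choose a point in each interval. Let $[\gamma]$ replace each coordinate of $\gamma$ by the point chosen in its interval $I_j$. There are $O(n^\ell)$ such grid points, and Assumption V defines $f_i$ at all of them. Moreover,

$$
|f_i(\gamma)-f_i([\gamma])|\le\sum_{j:\,I_j\text{ is not a point}}|\mu_i|\{q:q_j\in I_j\}.
$$

Each of the $O(n)$ possible summands lies in $[0,C\bar U]$ and has mean at most $C/n$. Bernstein's inequality and a union bound give

$$
\sup_\gamma\Big\{\frac1n\sum_i|f_i(\gamma)-f_i([\gamma])|+E|f_i(\gamma)-f_i([\gamma])|\Big\}=\tilde O(n^{-1}). \tag{A.6}
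$$

**Factorization.** In each coordinate, the chosen points cut the line into ordered bins that are closed on the right. Group consecutive bins into dyadic blocks, using $L=O(\log n)$ levels. Call a product of blocks a box. Each point of $\mathbb R^\ell$ belongs to at most $L^\ell$ boxes. Each set $\{q\le[\gamma]\}$ is a disjoint union of at most $L^\ell$ boxes.

Let the vector $V_i$ list the $\mu_{f,i}$-measures of all boxes, for all entries $f$. Then $\|V_i\|\le CL^\ell\bar U$. Also $f_i([\gamma])=b_{f,[\gamma]}'V_i$ for a zero-one vector $b_{f,[\gamma]}$ of norm at most $L^{\ell/2}$. Consequently

$$
g_i(\alpha,[\gamma])=\mathsf B(\theta)V_i,
$$

where each row of $\mathsf B(\theta)$ combines $d+1$ of these vectors with coefficients $(1,\alpha')$.

**Coupling.** Put

$$
v_{1i}=\Omega^{-1/2}\{g_i(\theta_0)-Eg_i(\theta_0)\},\qquad v_{2i}=V_i-EV_i-E[V_iv_{1i}']v_{1i}.
$$

These vectors satisfy the conditions of Theorem 1 with $B\le C\log^Cn$. By construction,

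$$
\mathbb G_ng(\alpha,[\gamma])=\mathsf B(\theta)S_2+\Sigma\big((\alpha,[\gamma]),\theta_0\big)\Omega^{-1/2}S_1 .
$$

Apply Theorem 1 with $\nu=\log n$. A variable exceeds $e^{\ell+2}$ times its $L^\nu$ norm with probability at most $n^{-\ell-2}$. A union bound over the $O(n^\ell)$ vectors $b_{f,[\gamma]}$ and the $k$ coordinates of $S_1$ gives

$$
\|S_1-Z\|+\sup_\theta\|\mathsf B(\theta)(S_2-S_2^\circ)\|=\tilde O(n^{-1/2}).
$$

Set $h^\circ(\theta)=\sqrt n\,g_0(\theta)+\mathsf B(\theta)S_2^\circ$, which is independent of $Z$. By (A.6), replacing $[\gamma]$ by $\gamma$ changes $\mathbb G_ng$ by $\tilde O(n^{-1/2})$ and changes $\Sigma$ by $\tilde O(n^{-1})$. The theorem follows. ∎

### A.3 Auxiliary Lemmas

**Lemma A.1.** *Let $s\ge1$ and $Y\sim N(0,s^2)$. There are functions $w_0,w_1$, jointly measurable in $s$ and their argument, with $0\le w_1\le1$ and $|w_0+w_1-1|\le e^{-s^2}$, such that*

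$$
E[f(Y+1)-f(Y)]=E[w_0(Y)f'(Y)+w_1(Y)f'(Y+1)]
$$

*for every $f:\mathbb R\to\mathbb R$ with a bounded continuous derivative $f'$.*

*Proof.* Let $\phi_s$ and $\Phi_s$ be the density and distribution function of $Y$. Define

$$
a(y)=\Phi_s(y)-\sum_{j\ge1}\phi_s(y-j),\qquad \vartheta(y)=\sum_{j\in\mathbb Z}\phi_s(y+j)-1,
$$

and put

$$
a_0(y)=a(y)+\vartheta(y)1\{y>1\},\qquad a_1(y)=\phi_s(y)-a(y)-\vartheta(y)1\{y>0\}.
$$

Since $\vartheta$ has period one,

$$
a_0(y)+a_1(y-1)=\Phi_s(y)-\Phi_s(y-1).
$$

Multiplying by $f'(y)$ and integrating gives the identity, with $w_j=a_j/\phi_s$.

For $y\le0$, comparing sums with integrals of the increasing function $\phi_s$ gives $0\le a(y)\le\phi_s(y)$. For $y>0$, the same comparison on the decreasing side gives

$$
a(y)+\vartheta(y)=\sum_{j\ge0}\phi_s(y+j)-\{1-\Phi_s(y)\}\in[0,\phi_s(y)].
$$

Hence $0\le w_1\le1$.

Lastly, $w_0+w_1-1=-(\vartheta/\phi_s)1\{0<y\le1\}$. Poisson summation gives

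$$
|\vartheta|\le2\sum_{j\ge1}e^{-2\pi^2s^2j^2}\le3e^{-2\pi^2s^2}.
$$

On $(0,1]$ we have $\phi_s\ge1/(5s)$, and $15se^{-2\pi^2s^2}\le e^{-s^2}$. ∎

**Lemma A.2.** *Let Assumptions G and V hold. Put $\Delta_i(\gamma)=g_i(\alpha_0,\gamma)-g_i(\theta_0)$ and $s(\gamma)^2=E\|\Delta_i(\gamma)\|^2$. Uniformly in all arguments:*

*(i) $\bar g_n-g_0$, $\bar M_n(\cdot)-M_0(\cdot)$ and $\hat\Sigma-\Sigma$ are $\tilde O(n^{-1/2})$. The same holds for their versions computed from a resample.*

*(ii) $\mathbb G_n\Delta(\gamma)$ and $\mathbb G_n^*\Delta(\gamma)$ are $\tilde O(s(\gamma)+n^{-1/2})$.*

*Proof.* The sample quantities in (i) are polynomials in bounded coefficients and in averages of entries or of products of two entries. Apply Hoeffding's inequality and a union bound at the grid points, and extend to all points by (A.6).

For (ii), use Bernstein's inequality in the same way. It also gives $n^{-1}\sum_i\|\Delta_i(\gamma)\|^2=\tilde O(s(\gamma)^2+n^{-1})$. For the resampled quantities, repeat the discretization and these bounds with the empirical law in place of $P$. ∎

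## B Proofs for Section 4

### B.1 Proof of Theorem 3

Let $\Pi$ project onto the orthogonal complement of $\Omega^{-1/2}M_0$. Its rank is $k-d\ge1$. Put

$$
R(\theta)=\Omega(\theta)^{-1/2}\Sigma(\theta,\theta_0)\Omega^{-1/2}.
$$

This is the covariance between two vectors with identity variance, so its operator norm is at most one.

**Anti-concentration.** Fix any function $h$. For each $\theta$, the map $\rho\mapsto\|\rho\|^2-\|h(\theta)+R(\theta)\rho\|^2$ is convex. Hence $\mathcal T(\cdot\,;h,R)$ is convex. It also satisfies

$$
\lambda_n\|\rho\|^2\le\mathcal T(\rho;h,R)\le\|\rho\|^2 .
$$

In particular it vanishes at zero, so $\mathcal T(\rho/t;h,R)\le\mathcal T(\rho;h,R)/t$ for $t\ge1$.

Let $F_h$ be its distribution function when $\rho\sim N(0,\Pi)$. On the range of $\Pi$, the density of $\rho/t$ is at most $t^k$ times that of $\rho$. Therefore

$$
F_h(tx)\le t^kF_h(x)\qquad(x>0,\ t\ge1).
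$$

Thus $F_h$ is continuous on $(0,\infty)$.

Let $c_u(h)$ be the $1-u$ quantile of $F_h$, with $c_u(h)=\infty$ for $u\le0$. For $0<u\le3/4$, the lower bound on $\mathcal T$ gives $c_u(h)\ge\lambda_n/C$. It follows that

$$
|F_h(c_u(h)+y)-(1-u)|\le C|y|/\lambda_n\qquad\text{for all }y\in\mathbb R. \tag{B.1}
$$

Indeed, the preceding ratio bound gives (B.1) when $|y|\le c_u(h)/2$. Otherwise the right side is at least one for a suitable $C$.

**Reduction to an exactly pivotal problem.** Take $Z$ and $h^\circ$ from Theorem 2, and define

$$
h(\theta)=\Omega(\theta)^{-1/2}h^\circ(\theta)+R(\theta)(I-\Pi)Z .
$$

Then $h$ is independent of $\Pi Z$.

Run Algorithm 1 at $\gamma_0$. By Lemma A.2(i) and the closed form of linear GMM, both unconstrained estimators in step 1 are within $\tilde O(n^{-1/2})$ of $\alpha_0$. They therefore lie in $A$. The covariance $\Sigma$ is Lipschitz in the coefficients, and matrix square roots are Lipschitz when eigenvalues are bounded away from zero. Hence, uniformly in $\theta$,

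$$
\hat r(\tilde\theta)-\Pi Z,\qquad \hat\Pi-\Pi,\qquad \hat R(\theta)-R(\theta),\qquad \hat\Omega(\theta)^{-1/2}\Omega(\theta)^{1/2}-I
$$

are all $\tilde O(n^{-1/2})$. Theorem 2 also gives

$$
\sqrt n\,\Omega(\theta)^{-1/2}\bar g_n(\theta)=h(\theta)+R(\theta)\Pi Z+\tilde O(n^{-1/2}).
$$

Together these imply $\|\hat h(\theta)-h(\theta)\|\le\tilde O(n^{-1/2})\{1+\|h(\theta)\|\}$.

Suppose $\|\rho\|\le\log n$ and $\hat\rho-\rho=\tilde O(n^{-1/2})$. Uniformly in $\theta$ and in such vectors,

$$
\|\hat h(\theta)+\hat R(\theta)\hat\rho\|=\{1+\tilde O(n^{-1/2})\}\|h(\theta)+R(\theta)\rho\|+\tilde O(n^{-1/2}).
$$

The same relation holds between the infima over $\theta$. The value of (3) is unchanged if the infimum of the norm is capped at $\|\rho\|$. Thus, for a deterministic $e_n=Cn^{-1/2}\log^Cn$, the following hold with probability $1-O(n^{-2})$:

$$
|\mathcal R_n(\gamma_0)-\mathcal T(\Pi Z;h,R)|\le e_n,\qquad
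\sup_{\|z\|\le\log n}|\mathcal T(\hat\Pi z;\hat h,\hat R)-\mathcal T(\Pi z;h,R)|\le e_n. \tag{B.2}
$$

**Coverage.** For large $n$, $P(\|Z^*\|>\log n)\le1/n$. So the second part of (B.2) gives

$$
c_{\tau+1/n}(h)-e_n\le\hat c_\tau(\gamma_0)\le c_{\tau-1/n}(h)+e_n .
$$

Now use the first part of (B.2) and the independence of $h$ and $\Pi Z$. Up to $O(n^{-2})$, the coverage probability lies between

$$
EF_h\big(c_{\tau+1/n}(h)-2e_n\big)\quad\text{and}\quad EF_h\big(c_{\tau-1/n}(h)+2e_n\big).
$$

By (B.1), both differ from $1-\tau$ by at most $1/n+Ce_n/\lambda_n$. If $\tau\le1/n$, the upper bound equals one and the same estimate is immediate. ∎

### B.2 Preliminaries for Section 4.2

From now on, constants may depend on the design. Premultiply the moments by $\Omega^{-1/2}$, so that $\Omega=I$. The first-step weight becomes a fixed positive definite matrix. Define

$$
(\varepsilon,\varrho)=(n^{-1/4},n^{-3/8})\ \text{ under LK},\qquad
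(\varepsilon,\varrho)=(n^{-1/2},n^{-1/4})\ \text{ under LJ},
$$

and write $\theta=(\alpha_0+a/\sqrt n,\ \gamma_0+\varepsilon b)$.

The function $g_0(\theta)=M_0(\gamma)\alpha-M_0\alpha_0$ is continuous and has a unique zero on a compact set. Under LK, (5) gives $\|g_0(\theta)\|\ge c(\|\alpha-\alpha_0\|+|\gamma-\gamma_0|^2)$ for some $c>0$. Under LJ, $\|g_0(\theta)\|\ge c\|\theta-\theta_0\|$. In either case,

$$
g_0(\theta)=\tilde O(n^{-1/2})\quad\text{implies}\quad(a,b)=\tilde O(1). \tag{B.3}
$$

We call such $\theta$ local.

The vector $\Delta_i(\gamma)$ vanishes unless some $q_{it}$ lies between $\gamma$ and $\gamma_0$. That event has probability $O(|\gamma-\gamma_0|)$. On it, $\|\Delta_i(\gamma)\|\le CU_i$, and under LK $\|\Delta_i(\gamma)\|\le CU_i|\gamma-\gamma_0|$. So $g_i(\theta)-g_i(\theta_0)$ has $L^2$ norm $\tilde O(\varrho)$ for local $\theta$. By Lemma A.2, its images under $\mathbb G_n$ and $\mathbb G_n^*$ are also $\tilde O(\varrho)$.

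Lemma A.2(i) and (B.3) show that the first-step estimator is local. Hence $W_n=I+\tilde O(\varrho)$, and the restricted and unrestricted second-step estimators are local too.

Equation (4) can be rewritten as

$$
\sqrt n\,\bar g_n^*(\theta)=\sqrt n\{\bar g_n(\theta)-\bar g_n(\theta_0^*)\}+\mathbb G_n^*\{g(\theta)-g(\theta_0^*)+g(\hat\theta)\}.
$$

The same reasoning therefore shows that all bootstrap estimators are local and that $W_n^*=I+\tilde O(\varrho)$.

Put $S=\mathbb G_ng(\theta_0)$ and $S^*=\mathbb G_n^*g(\theta_0)$. Linear GMM gives $\sqrt n\,\bar g_n(\theta_0^*)=\Pi S+\tilde O(\varrho)$. Uniformly over local $\theta$, we obtain

$$
\begin{aligned}
\sqrt n\,\bar g_n(\theta)&=S+\sqrt n\,g_0(\theta)+\tilde O(\varrho),\\
\sqrt n\,\bar g_n^*(\theta)&=S^*+(I-\Pi)S+\sqrt n\,g_0(\theta)+\tilde O(\varrho).
\end{aligned} \tag{B.4}
$$

Taylor expansion gives

$$
\sqrt n\,g_0(\theta)=
\begin{cases}
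M_0a+Hb^2+\varepsilon b(\dot Ma+H_3b^2)+\tilde O(n^{-1/2})&\text{under LK},\\
M_0a+Gb+\tilde O(n^{-1/2})&\text{under LJ}.
\end{cases} \tag{B.5}
$$

Finally, apply Theorem 1 with $J=0$, first to the sample and then to the standardized empirical law. It gives $S=Z+\tilde O(n^{-1/2})$ and $S^*=Z^*+\tilde O(n^{-1/2})$. Here $Z$ is standard normal, and $Z^*$ is standard normal given the data.

### B.3 Proof of Proposition 1

Let $\mathcal K=\{M_0a+Ht:a\in\mathbb R^d,\,t\ge0\}$ under LK, and let $\mathcal K$ be the span of $[M_0,G]$ under LJ. Put

$$
\mathcal D_\infty(\rho)=\|\rho\|^2-\min_{w\in\mathcal K}\|\rho+w\|^2 .
$$

The set $\mathcal K$ is invariant under translation by the span of $M_0$. So (B.4) and (B.5) give

$$
\mathcal D_n(\gamma_0)=\mathcal D_\infty(\Pi Z)+o_p(1),\qquad \mathcal D_n^*(\gamma_0)=\mathcal D_\infty(\Pi Z^*)+o_p(1).
$$

For bounded $\rho$, only local $\theta$ can affect $\mathcal T(\rho;\hat h,\hat R)$, by (B.3). For these $\theta$,

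$$
\hat h(\theta)+\hat R(\theta)\rho=\rho+(I-\Pi)S+\sqrt n\,g_0(\theta)+\tilde O(\varrho).
$$

Since $\lambda_n\to0$ and $\mathcal D_\infty\ge0$, the function $\mathcal T(\cdot\,;\hat h,\hat R)$ converges in probability to $\mathcal D_\infty$, uniformly on bounded sets. Hence $\mathcal R_n(\gamma_0)-\mathcal D_n(\gamma_0)=o_p(1)$.

The variable $\mathcal D_\infty(\Pi Z)$ has the law of $\zeta_+^2$ under LK and of $\zeta^2$ under LJ, where $\zeta\sim N(0,1)$ and $\zeta_+=\max(\zeta,0)$. Its distribution function is continuous and strictly increasing at the $1-\tau$ quantile. Both critical values converge in probability to that quantile. The tests therefore agree with probability tending to one, and contiguity preserves this. ∎

### B.4 Proof of Theorem 4

**Expansion of the statistic.** For $e\in\mathbb R^k$, put $\zeta(e)=-H'\Pi e/\varsigma$. Consider the strongly convex quadratic

$$
q(a,t)=\|e+M_0a+Ht\|^2,\qquad t\ge0 .
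$$

Its minimum is $\|\Pi e\|^2-\zeta(e)_+^2$, attained at $t_e=\zeta(e)_+/\varsigma$ and $a_e=-M_0^+(e+Ht_e)$. If $t_e>0$, the residual there is $\Pi_2e$.

Let $e=\tilde O(1)$. Insert (B.5) into $\|e+\sqrt n\,g_0(\theta)\|^2$, put $t=b^2$, and minimize over the sign of $b$. For local $\theta$, this gives

$$
q(a,t)-2\varepsilon\sqrt t\,\big|(e+M_0a+Ht)'(\dot Ma+H_3t)\big|+\tilde O(\varepsilon^2).
$$

The middle term is $\tilde O(\varepsilon)$. By strong convexity, the minimization can be restricted to points within $\tilde O(\varepsilon^{1/2})$ of $(a_e,t_e)$. The middle term is Hölder continuous with exponent $1/2$ and constant $\tilde O(\varepsilon)$. Evaluating it at $(a_e,t_e)$ therefore changes the minimum by $\tilde O(\varepsilon^{5/4})$.

Since $\dot Ma_e+H_3t_e=\bar Ht_e-\dot MM_0^+e$, define

$$
\psi(e,\zeta)=2\sqrt{\zeta_+/\varsigma}\;\big|(\Pi_2e)'(\bar H\zeta_+/\varsigma-\dot MM_0^+e)\big|,\qquad
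\mathcal D^\varepsilon(e)=\zeta(e)_+^2+\varepsilon\psi(e,\zeta(e)).
$$

The restricted minimum, at $b=0$, is $\|\Pi e\|^2$. So (B.4) and the Gaussian couplings yield

$$
\mathcal D_n(\gamma_0)=\mathcal D^\varepsilon(Z)+\tilde O(n^{-5/16}),\qquad
\mathcal D_n^*(\gamma_0)=\mathcal D^\varepsilon\big(Z^*+(I-\Pi)S\big)+\tilde O(n^{-5/16}). \tag{B.6}
$$

**Expansion of the distribution.** Fix $y=\tilde O(1)$ in the span of $M_0$, and let $e=Z+y$. Then $\zeta(e)$ is standard normal and independent of $(\Pi_2e,M_0^+e)$. It is thus independent of $\psi(e,z_\tau)$.

Let $x=z_\tau^2+\tilde O(\varepsilon)$. The term $\varepsilon\psi$ affects the event $\{\mathcal D^\varepsilon(e)\le x\}$ only when $\zeta(e)=z_\tau+\tilde O(\varepsilon)$. In that range $\psi(e,\zeta(e))=\psi(e,z_\tau)+\tilde O(\varepsilon)$, because $z_\tau>0$. Integrating over $\zeta(e)$ first gives

$$
P\big(\mathcal D^\varepsilon(Z+y)\le x\big)=1-\tau+\frac{\phi(z_\tau)}{2z_\tau}\big\{x-z_\tau^2-\varepsilon\bar\psi(y)\big\}+\tilde O(\varepsilon^2), \tag{B.7}
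$$

where $\bar\psi(y)=E\psi(Z+y,z_\tau)$ is Lipschitz in $y$.

The vectors $\Pi_2Z$ and $M_0^+Z$ are independent, and $E|(\Pi_2Z)'w|=\sqrt{2/\pi}\,\|\Pi_2w\|$ for fixed $w$. Hence

$$
\frac{\phi(z_\tau)}{2z_\tau}\bar\psi(0)=\kappa(1),\qquad
\frac{\phi(z_\tau)}{2z_\tau}E\bar\psi\big((I-\Pi)Z\big)=\kappa(\sqrt2). \tag{B.8}
$$

The second identity holds because adding an independent copy of $(I-\Pi)Z$ leaves $\Pi_2Z$ unchanged and doubles the variance of $M_0^+Z$. The first assertion of the theorem follows from (B.6)–(B.8) with $y=0$.

**The bootstrap.** Apply (B.7) conditionally on the data, with $y=(I-\Pi)S$. Outside an event of probability $O(1/n)$, the bootstrap quantile is

$$
z_\tau^2+\varepsilon\bar\psi\big((I-\Pi)Z\big)+O(n^{-5/16}\log^Cn).
$$

The vector $(I-\Pi)Z$ and the variable $\psi(Z,z_\tau)$ are jointly independent of $\zeta(Z)$. Integrating over $\zeta(Z)$ as before shows that the coverage probability equals

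$$
1-\tau+\varepsilon\,\frac{\phi(z_\tau)}{2z_\tau}\Big\{E\bar\psi\big((I-\Pi)Z\big)-\bar\psi(0)\Big\}+O(n^{-5/16}\log^Cn).
$$

By (B.8), this is the second assertion.

**Signs.** Suppose $\Pi_2\dot M\ne0$. Since $M_0^+$ is onto, $\Pi_2\dot MM_0^+\ne0$. For a standard normal vector $w$ independent of $Z$, the constant $\kappa(s)$ is a positive multiple of

$$
E\big|s\,w'\Pi_2\dot MM_0^+Z+w'\Pi_2\bar Hz_\tau/\varsigma\big|.
$$

Given almost any $w$, this is the absolute mean of a normal variable whose mean is fixed and whose standard deviation is a positive multiple of $s$. It is strictly increasing in $s\ge0$. Hence $\kappa(\sqrt2)>\kappa(1)>0$. ∎
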